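# How Much of the Covariance Matrix Must Be Read to Learn Latent Variables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soltani and Hegde learn the rank-$r$ part of a $p\times p$ Gaussian precision matrix with known sparse part in time $\widetilde O(p^2r)$, starting from the covariance matrix of $n$ samples. We determine how many entries of that matrix an algorithm must read to reach Frobenius error $\varepsilon$. When the low-rank part is semidefinite, the answer is $\Theta(p^3r/(n\varepsilon^2))$, up to an additive $\widetilde O(pr)$. Quadratic time is thus unavoidable at the optimal sample size, and we give an algorithm whose time falls in proportion as samples are added. When the low-rank part is indefinite and of fixed rank, the count falls in the same way until it stops at $\widetilde\Theta(p^{3/2}/\varepsilon)$, for $\varepsilon\ge p^{-1/2}$. The exact covariance matrix requires $\Omega(p^2)$ reads for the same task, so sampling noise makes the problem polynomially easier. All lower bounds are unconditional and apply to adaptive randomized algorithms.

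## 1 Introduction

### 1.1 Setup

In the latent variable model of Chandrasekaran, Parrilo and Willsky [CPW12], the precision matrix of $p$ Gaussian variables is $\Theta=S+L^*$, with $S$ sparse and $L^*$ of rank at most $r$. Soltani and Hegde [SH17a] study the case where $S$ is known and $L^*$ is positive semidefinite (psd). Their algorithms, EP-LVM and AP-LVM, take as input the sample covariance $C$ of $n$ independent draws from $\mathcal N(0,\Sigma)$, where $\Sigma=\Theta^{-1}$. Both attain error $O(\sqrt{pr/n})$. AP-LVM runs in time $\widetilde O(p^2r)$, and its authors regard its cost per iteration as nearly optimal.

The input has $p^2$ entries, but the unknown has only $pr$ parameters. Whether quadratic time can be improved therefore depends on how much of $C$ has to be read. We call the reading of one entry a *query*. As in [SH17a], the cost of forming $C$ is not counted.

### 1.2 Our contributions

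**A lower bound.** Every algorithm with error $\varepsilon$ needs $\Omega(p^3r/(n\varepsilon^2))$ queries. This holds for every well-conditioned $S$, and also within the narrow class for which [SH17a] analyze EP-LVM. At the optimal sample size $n\asymp pr/\varepsilon^2$ the bound is $\Omega(p^2)$. There, for fixed $r$, the running time of AP-LVM can be improved only by logarithmic factors.

**A matching subquadratic algorithm.** Our algorithm SE-LVM attains this bound up to a constant factor whenever $n\varepsilon^2\le p^2/\log^3n$. For bounded $\varepsilon$, this is the whole regime $n\ll p^2$ of [SH17a], up to logarithms. The algorithm is proper. It assumes nothing about the coherence or the condition number of $L^*$.

**The price of dropping semidefiniteness.** AP-LVM does not use the psd constraint in its iterations, yet that constraint matters below quadratic cost. Without it, the query complexity acquires a term $p^{3/2}/\varepsilon$ that no sample size removes. We prove both the lower and the upper bound. The upper bound holds for every finite $n$ and fails if $C$ is replaced by $\Sigma$.

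*Table 1: Cost of error $\varepsilon\gtrsim\sqrt{pr/n}$ for sparse $S$. Query counts are capped at $p^2$. In the last three rows, $r\ge2$ is fixed.*

| Algorithm | Reference | $L^*$ | Queries | Time |
|---|---|---|---|---|
| AP-LVM, MAPLE | [SH17a, SH17b] | psd | $p^2$ | $\widetilde O(p^2r)$ |
| Any | Theorem 4.1 | psd | $\Omega\big(\frac{p^3r}{n\varepsilon^2}\big)$ | |
| SE-LVM | Theorem 4.2 | psd | $m=O\big(\frac{p^3r}{n\varepsilon^2}\big)+\widetilde O(pr)$ | $\widetilde O(mr)$ |
| NS-LVM | Theorem 4.3 | indefinite | $\widetilde O\big(\frac{p^3}{n\varepsilon^2}+\frac{p^{3/2}}{\varepsilon}\big)$ | polynomial |
| Any | Theorems 4.1, 4.4 | indefinite | $\widetilde\Omega\big(\frac{p^3}{n\varepsilon^2}+\frac{p^{3/2}}{\varepsilon}\big)$ | |
| Any, reading $\Sigma$ | [LTVZ21] | indefinite | $\Omega(p^2)$ | |

### 1.3 Techniques

The entries of $C$ are dependent, and the law of their noise depends on $L^*$. For the first lower bound, we separate the effect of $L^*$ on the mean from its effect on the noise. We then bound the information gained by adaptive queries under any noise with a smooth log-density, independent or not.

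SE-LVM repeatedly sparsifies a residual matrix. The residual is indefinite, but it is psd on the orthogonal complement of the current estimate. This is enough to locate its heavy rows from few entries.

For indefinite $L^*$, we use the noise in $k$ columns of $C$ as $k$ Gaussian samples, shifted by an unknown low-rank matrix of arbitrary size. After a peeling argument deals with the shift, these samples predict every entry of $C$ to accuracy about $k^{-1/2}$. The remaining uncertainty costs $p^2/(k\varepsilon^2)$ queries, and balancing this against $pk$ gives $p^{3/2}/\varepsilon$. The matching hard instance is a hidden star: one variable weakly correlated with about $\varepsilon\sqrt p$ others.

## 2 Relation to Prior Work

The follow-up algorithm MAPLE [SH17b] relaxes the conditioning assumptions of [SH17a], but still reads all of $C$. Covariance queries were introduced by Lugosi, Truszkowski, Velona and Zwiernik [LTVZ21], who recover graphs of small treewidth from exact entries and trees from noisy ones. They observe that detecting a single edge requires the whole exact matrix. Theorem 4.3 shows that this obstacle disappears for the sample covariance. Subquadratic methods for finding large correlations [Val15, SN15] work from the raw samples. Trading samples for time is a theme of [CJ13].

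The closest algorithms are the sublinear-time low-rank approximations of psd matrices in [MW17, BCW20], from which we take the idea of using the diagonal as a guide. The robust guarantee of [BCW20] needs the noise to be smaller than the signal in Frobenius norm. Here the squared norms are about $p^2/n$ and at most $r$, so that guarantee is vacuous for $n\ll p^2/r$. The recent methods of [BMR26] for indefinite matrices assume bounded entries or an oracle for column norms. Adaptive completion in [KS13] assumes an incoherent column space.

We use entrywise sparsification [AM07], leverage-based entry sampling [CBSW15] and length-squared sampling [FKV04]. Our peeling argument applies maximum-volume bases [AK08] repeatedly, as is done with coresets in [VX12].

Lower bounds for adaptive sensing, such as [ACD13, KW23], assume independent noise. We follow the Assouad scheme of [ACD13], but cannot reduce to that setting. A Wishart matrix is close in total variation to a Gaussian one only for $n\gg p^3$ [BDER16], and the refinements of [BBH21] concern fixed sets of entries.

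Lemma A.5 is a Gaussian version of the Fourier growth bounds for decision trees [Tal20, SSW21], and its proof adapts the martingale induction of [GTW21]. Combining such a bound with many small hybrid steps follows [CHHL19, RT19].

## 3 Preliminaries

Throughout, $I\preceq S\preceq\kappa I$, $1\le r\le p/2$ and $0<\theta\le1/2$. The letters $K$ (large) and $c$ (small) denote positive constants that depend only on $\kappa$ and may change between occurrences. We assume $n\ge Kp$ and exact real arithmetic. We write $\|\cdot\|_{\max}$ for the largest absolute entry and $\mathcal P_r^+$ for projection onto psd matrices of rank at most $r$. The notation $\widetilde O$ hides powers of $\log n$, or only of $\log p$ in the indefinite case.

**Definition 3.1.** Let $\mathcal L_\pm$ be the set of symmetric $L$ with $\operatorname{rank}L\le r$ and $\|L\|_2\le\theta$, and let $\mathcal L_+$ consist of its psd members. Then $Q_\pm(\varepsilon)$ is the least $m$ such that some adaptive randomized algorithm with at most $m$ queries achieves $\|\widehat L-L^*\|_F\le\varepsilon$ with probability at least $0.9$ for every $L^*\in\mathcal L_\pm$. We define $Q_+(\varepsilon)$ likewise for $\mathcal L_+$.

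On these classes, $(2\kappa)^{-1}I\preceq\Sigma\preceq2I$. Put
$$B=S^{-1}-\Sigma=S^{-1}L^*\Sigma,\qquad E=\Sigma-C,\qquad Y=S^{-1}-C=B+E.$$
The matrix $B$ has rank at most $r$ and spectral norm at most 1, and it is psd if $L^*$ is. Suppose $\widehat B$ is symmetric of rank at most $r$, with $\|\widehat B-B\|_2\le\delta\le1/(4\kappa)$. Then
$$\widehat L=(S^{-1}-\widehat B)^{-1}-S\quad\text{satisfies}\quad\|\widehat L-L^*\|_F\le8\kappa^2\sqrt{2r}\,\delta.\tag{1}$$
Moreover, $\widehat L$ has rank at most $r$ and is psd if $\widehat B$ is. It therefore suffices to estimate $B$.

We use the following known facts.

**(F1)** [Ver18] With probability at least $0.999$, $\|E\|_2\le\nu\sqrt p$ and $\|E\|_{\max}\le\nu\sqrt{\log p}$, where $\nu=K/\sqrt n$. The second bound needs only $n\ge\log p$.

**(F2)** [Mui82, Theorem 3.2.10] Split the indices into $J$ and $J'$ with $|J|=k$. Let $\Gamma=(\Theta_{J'J'})^{-1}$ and $F=-\Gamma\Theta_{J'J}=\Sigma_{J'J}\Sigma_{JJ}^{-1}$. Then
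$$C_{J'J}=FC_{JJ}+n^{-1/2}\Gamma^{1/2}GC_{JJ}^{1/2},\qquad C_{J'J'}=C_{J'J}C_{JJ}^{-1}C_{JJ'}+W.$$
Here $G$ is standard Gaussian, $nW$ is Wishart with $n-k$ degrees of freedom and scale $\Gamma$, and $C_{JJ},G,W$ are independent.

**(F3)** [BvH16, Corollary 3.12, Remark 3.13] Let $X$ be symmetric $p\times p$ with independent centered entries on and above the diagonal. If $|X_{ij}|\le b$ and $\max_i\sum_j\mathbb EX_{ij}^2\le\sigma^2$, then $\Pr(\|X\|_2>4\sigma+t)\le pe^{-ct^2/b^2}$.

**(F4)** [MM15] Using $O(r\log p)$ products of vectors with a symmetric $N$, and $\widetilde O(pr^2)$ further time, BK-SVD returns a rank-$r$ projector $\Pi$. With probability at least $0.99$, $\|N-\Pi N\|_2\le2\sigma_{r+1}(N)$.

**(F5)** [Tro12] Consider a sum of independent psd $p\times p$ matrices, each of norm at most $1/(K\log p)$. If its mean is $I$, its spectrum lies in $[1/2,3/2]$ with probability at least $0.99$.

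## 4 Algorithms and Analysis

We begin with the semidefinite problem. All proofs are in the appendix.

**Theorem 4.1 (Lower bound).** *For every $S$ and every $0<\varepsilon\le c\theta\sqrt r$,*
$$Q_+(\varepsilon)\ge c\,\frac{p^3r}{n\varepsilon^2}.$$

Some restriction on $\varepsilon$ is necessary, since $\widehat L=0$ has error at most $\theta\sqrt r$. For $S=I$ and $\theta=1/(30\sqrt r)$, every instance meets the spectral condition under which [SH17a] analyze EP-LVM.

The matching algorithm is *LVM with Sampled Entries*. Let $\lambda=\sqrt{\log n}$, and let $K_1,K_2$ be large constants.

> **Algorithm 1: SE-LVM.** Set $\widehat B=0$ and $\delta=1$. While $\delta>c\varepsilon/\sqrt r$:
>
> 1. Let $P$ project onto the range of $\widehat B$. Put $\ell_i=P_{ii}$ and $M=Y-\widehat B$. Read the diagonal of $M$.
> 2. For each ordered pair $(i,j)$ independently, select and read $M_{ij}$ with probability $\pi_j=\min\{1,K_1\lambda^2\ell_j\}$. Let $T_i$ be the sum of $M_{ij}^2/\pi_j$ over the selected $j$. Put
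> $$w_i=\frac{T_i+\nu^2p}{\delta^2}+\lambda^2\ell_i+\frac{\lambda(|M_{ii}|+\nu\lambda)}{\delta}.$$
> 3. For each $i\le j$ independently, with probability $\rho_{ij}=\min\{1,K_2\max(w_i,w_j)\}$ set $\widehat M_{ij}=\widehat M_{ji}=M_{ij}/\rho_{ij}$. Otherwise set both to 0.
> 4. Run BK-SVD $\lceil\log n\rceil$ times on $N=\widehat B+\widehat M$, and let $\Pi$ project onto the joint span of the outputs. Set $\widehat B\leftarrow\mathcal P_r^+(\Pi N\Pi)$ and $\delta\leftarrow\delta/2$.
>
> Return $\widehat L$ from (1), in factored form.

Both of our algorithms abort if they would exceed their stated query budget.

**Theorem 4.2 (Guarantee for SE-LVM).** *Let $L^*\in\mathcal L_+$ and $K\sqrt{pr/n}\le\varepsilon\le\sqrt r$. With*
$$m=K\Big(\frac{p^3r}{n\varepsilon^2}+pr\log^3n\Big)$$
*queries, SE-LVM returns, with probability at least $0.9$, a psd matrix $\widehat L$ of rank at most $r$ with $\|\widehat L-L^*\|_F\le\varepsilon$.*

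**Time complexity.** Suppose the entries of the known matrix $S^{-1}$ are available at unit cost, either because it is precomputed or because $S$ is diagonal. Then SE-LVM runs in time $\widetilde O((m+\operatorname{nnz}S)\,r)$. For fixed $r$ and $\varepsilon$, and $S$ of bounded degree, the optimal running time is thus $\widetilde\Theta(p^3/n)$ throughout $Kp\le n\le p^2$.

We turn to indefinite $L^*$. Take $S=I$ and $\Sigma=I+2\varepsilon(e_ie_j^T+e_je_i^T)$, so that $L^*$ has rank 2 and Frobenius norm above $2\varepsilon$. An algorithm reading $\Sigma$ cannot tell this instance from $L^*=0$ until it hits the pair $\{i,j\}$, which takes $\Omega(p^2)$ queries. In $C$, however, the noise in rows $i$ and $j$ is correlated.

*LVM with Noise as Samples* exploits this correlation. Its parameters are
$$k=\lceil\sqrt p\log p/\varepsilon\rceil,\qquad J=\{1,\dots,k\},\qquad a=\sqrt{(\log p)/k},\qquad\delta=c\varepsilon,\qquad\Phi=2r+2\nu^2p^2.$$

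> **Algorithm 2: NS-LVM.**
>
> 1. Read the diagonal of $C$ and the columns in $J$. With $\Gamma_0=(S_{J'J'})^{-1}$ and $F_0=-\Gamma_0S_{J'J}$, put
> $$Z=\sqrt n\,(C_{J'J}-F_0C_{JJ})C_{JJ}^{-1/2},\qquad H=ZZ^T/k-\Gamma_0,$$
> $$\widehat C_{J'J'}=C_{J'J}C_{JJ}^{-1}C_{JJ'}+(1-k/n)\Gamma_0.$$
> 2. Call $i\in J'$ *regular* if $|C_{ii}-\widehat C_{ii}|\le K_3a$ and the following linear program in $x$ is feasible:
> $$\|x\|_1\le2r,\qquad\|x\|_\infty\le1/k,\qquad\|H(e_i-x)\|_\infty\le K_3a.$$
> Read all irregular rows. Copy every entry read so far into $\widehat C$.
> 3. Put $u_{ij}=|(S^{-1}-\widehat C)_{ij}|+K_4a$ and $\Psi=\sum_{i,j}u_{ij}^2$. Draw $N=\lceil K\Psi\log p/\delta^2\rceil$ independent pairs $(i,j)$ with probabilities $u_{ij}^2/\Psi$. Accept each with probability $\min\{1,Y_{ij}^2/u_{ij}^2\}$, and on acceptance read $y=Ye_i$. Let $\widehat G=\frac\Psi N\sum_{\text{accepted}}yy^T/\|y\|^2$.
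> 4. Let $q_1,\dots,q_r$ be the top eigenvectors of $\widehat G$. For each $b$, let $\widehat y_b$ be the average of $\lceil100r\Phi/\delta^2\rceil$ independent copies of $Ye_j/(q_b)_j$, where $j$ has probability $(q_b)_j^2$.
>
> Symmetrize $\sum_b\widehat y_bq_b^T$, take its best rank-$r$ approximation $\widehat B$, and return $\widehat L$ from (1).

**Theorem 4.3 (Indefinite upper bound).** *Let the constants depend on $r$ as well as $\kappa$. For every $S$ and $K\sqrt{p/n}\le\varepsilon\le1$,*
$$Q_\pm(\varepsilon)\le K\Big(\frac{p^3}{n\varepsilon^2}+\frac{p^{3/2}}{\varepsilon}\Big)\log p.$$

The second term cannot be avoided, however large $n$ is.

**Theorem 4.4 (Indefinite lower bound).** *Let $S=I$, $r\ge2$, $p\ge K$ and $0<\varepsilon\le c\theta$. For every $n\ge Kp$,*
$$Q_\pm(\varepsilon)\ge c\,\frac{\min\{p^2,\ p^{3/2}/\varepsilon\}}{\log^3p}.$$

**Query complexity.** Since $Q_\pm\ge Q_+$, Theorems 4.1, 4.3 and 4.4 together give
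$$Q_\pm(\varepsilon)=\widetilde\Theta\Big(\min\Big\{p^2,\ \frac{p^3}{n\varepsilon^2}+\frac{p^{3/2}}\varepsilon\Big\}\Big)$$
for $S=I$, fixed $r\ge2$ and $K\sqrt{p/n}\le\varepsilon\le c\theta$. This is a statement about queries. NS-LVM runs in polynomial time, but we do not claim that it is subquadratic. We also leave open the dependence of $Q_\pm$ on a growing rank.

## Appendix

The *transcript* of an algorithm consists of its random seed and the answers it receives. In lower bounds we may assume that it spends its whole budget on distinct entries.

### A.1 The semidefinite lower bound

Write $\Delta_O$ for the matrix $\Delta$ with its entries outside a symmetric set $O$ replaced by zero.

**Lemma A.1 (Adaptive queries under dependent noise).** *Let a random symmetric matrix $X$ have density $g=e^{-V}$, where $V$ is $C^1$, strongly convex, and satisfies*
$$V(x+\Delta)\le V(x)+\langle\nabla V(x),\Delta\rangle+\Lambda\|\Delta\|_F^2.\tag{2}$$
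*Let $\mathsf T_\mu$ be the law of the transcript on input $\mu+X$, and let $O$ be the set read on that input. Then*
$$\mathrm{KL}(\mathsf T_\mu\|\mathsf T_{\mu'})\le\Lambda\,\mathbb E\|(\mu-\mu')_O\|_F^2.$$

*Proof.* Fix the seed and put $\Delta=\mu-\mu'$. The answers $y$ determine $O$. By the chain rule, $y$ has density $g_O(y-\mu_O)$, where $g_O$ is the marginal of $g$ on $O$. Given $y$, the law of $X$ is $g$ conditioned on $X_O=y-\mu_O$. Hence
$$\frac{d\mathsf T_{\mu'}}{d\mathsf T_\mu}(y)=\frac{g_O(X_O+\Delta_O)}{g_O(X_O)}=\mathbb E\Big[\frac{g(X+\Delta_O)}{g(X)}\,\Big|\,y\Big].$$
Jensen's inequality and (2) give
$$\mathrm{KL}\le\mathbb E[V(X+\Delta_O)-V(X)]\le\sum_e\Delta_e\,\mathbb E[\mathbf 1_{e\in O}\,\partial_eV(X)]+\Lambda\,\mathbb E\|\Delta_O\|_F^2,$$
where $e$ ranges over positions on and above the diagonal. Whether $e$ is ever read does not depend on $X_e$. Integrating first over $X_e$ therefore shows that each term of the sum is zero. ∎

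**Lemma A.2 (Smoothing the Wishart law).** *For $(2\kappa)^{-1}I\preceq\Sigma\preceq2I$ there are densities $g_\Sigma$ such that:*

1. *$g_\Sigma$ is within total variation $0.01$ of the law of $C-\Sigma$;*
2. *$g_\Sigma$ satisfies the hypotheses of Lemma A.1 with $\Lambda=Kn$;*
3. *$\mathrm{KL}(g_\Sigma\|g_{\Sigma'})\le Kp\|\Sigma-\Sigma'\|_F^2$.*

*Proof.* For $\Sigma=I$, the density of $C-I$ at $X$ is proportional to $\exp(-\operatorname{tr}\phi_0(X))$, where
$$\phi_0(z)=\tfrac n2z-\tfrac{n-p-1}2\log(1+z).$$
Let $\phi$ equal $\phi_0$ on $[-\frac12,\frac12]$, and continue it by its quadratic Taylor polynomials at the endpoints. Then $n/9\le\phi''\le2n$. The trace of a convex function is convex, so $V=\operatorname{tr}\phi$ is $(n/9)$-strongly convex and satisfies (2) with $\Lambda=n$. Let $X$ have density $g_I\propto e^{-V}$, and let $g_\Sigma$ be the density of $\Sigma^{1/2}X\Sigma^{1/2}$. Part 2 follows.

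The minimizer of $V$ is $z_0I$ with $z_0=-(p+1)/n$. Strong convexity and integration by parts give
$$\tfrac n9\,\mathbb E\|X-z_0I\|_F^2\le\mathbb E\langle\nabla V(X),X-z_0I\rangle=p(p+1)/2.$$
By orthogonal invariance $\mathbb EX^2$ is a multiple of $I$. So $\mathbb EX^2\preceq(Kp/n)I$, and in particular $\|\mathbb EX\|_2\le1/4$.

Under $g_I$, a 1-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-nt^2/18}$ [Led01]. Applying this to $x^TXx$ over a $\frac14$-net of the sphere gives $\Pr(\|X\|_2>\frac12)\le2\cdot9^pe^{-cn}\le0.005$. The same bound holds for $C-I$ by (F1). The two laws agree when conditioned on having norm at most $\frac12$, which proves part 1.

For part 3, let $A=(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{-1/2}$. Its eigenvalues $a_i$ lie in $[c,K]$, and $\|A-I\|_F\le K\|\Sigma-\Sigma'\|_F$. By a change of variables and orthogonal invariance, the divergence equals that of $X$ from $A^{-1}XA^{-1}$. The linear map $X\mapsto AXA$ has eigenvalues $a_ia_j$ for $i\le j$. Hence, by (2) and integration by parts,
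$$\mathrm{KL}=\mathbb E[V(AXA)-V(X)]-\sum_{i\le j}\log(a_ia_j)\le\sum_{i\le j}\big(a_ia_j-1-\log(a_ia_j)\big)+n\,\mathbb E\|AXA-X\|_F^2.$$
The sum is at most $Kp\|A-I\|_F^2$. So is the last term, because $\|AXA-X\|_F\le K\|X(A-I)\|_F$ and $\mathbb EX^2\preceq(Kp/n)I$. ∎

**Proof of Theorem 4.1.** *The instances.* Let $\gamma$ be a small constant times $\theta$. Put
$$h^2=10\varepsilon^2/r,\qquad\tau^2=h^2/(\gamma p),\qquad b=\lfloor p/(2r)\rfloor,\qquad p'=p-br\ge p/2.$$
The hypothesis on $\varepsilon$ gives $h\le\gamma$. For $\omega\in\{\pm1\}^{p'\times r}$, define $U\in\mathbb R^{p\times r}$ as follows. Its first $p'$ rows form $\tau\omega$. The remaining rows consist of $b$ copies of $\sqrt{\gamma/b}\,e_t^T$ for each $t\le r$. Every row has squared norm at most $4\gamma r/p$, and every column has squared norm at most $2\gamma$.

Call $\omega$ *good* if $\|\omega\|_2^2\le Kp$. A uniform $\omega$ is good with probability at least $0.99$ [Ver18, Theorem 4.4.5]. For good $\omega$ we have $\|U\|_2^2\le K\gamma$. Thus $\Sigma_\omega=S^{-1}-UU^T$ lies between $(2\kappa)^{-1}I$ and $I$, and $L_\omega=\Sigma_\omega^{-1}-S$ belongs to $\mathcal L_+$.

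*An accurate algorithm finds most signs.* The off-diagonal blocks of $UU^T$ show that
$$\|L_\omega-L_{\omega'}\|_F^2\ge\|\Sigma_\omega-\Sigma_{\omega'}\|_F^2\ge8h^2d_H(\omega,\omega')/p,$$
where $d_H$ is Hamming distance. Let $\widehat\omega$ be a good sign matrix minimizing $\|L_{\widehat\omega}-\widehat L\|_F$. When the algorithm succeeds, $d_H(\widehat\omega,\omega)\le pr/20\le p'r/10$. So for each good $\omega$, the expected fraction of wrong signs is at most $0.2$.

Choose $\omega$ and a position $(i,t)$ uniformly, and flip that sign to obtain $\omega'$. Let $\mathcal G$ be the event that both are good, and let $\mathrm{TV}$ be the distance between their transcript laws. The two error probabilities for this sign add up to at least $1-\mathrm{TV}$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G}\mathrm{TV}]\ge0.98-0.4=0.58.\tag{3}$$

*Few queries do not.* The matrix $\Delta^{it}=\Sigma_\omega-\Sigma_{\omega'}$ has zero diagonal and is supported on row and column $i$, with $|\Delta^{it}_{ij}|=2\tau|U_{jt}|$ for $j\ne i$. Hence $\|\Delta^{it}\|_F^2\le16h^2/p$. For any set $O$ of $m$ queries,
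$$\sum_{i,t}\|\Delta_O^{it}\|_F^2\le\sum_{\{i,j\}\in O}8\tau^2\big(\|U^Te_i\|^2+\|U^Te_j\|^2\big)\le64mh^2r/p^2.$$

We pass from $\omega$ to $\omega'$ in four steps: replace the noise by $g_{\Sigma_\omega}$, shift the mean, change the noise to $g_{\Sigma_{\omega'}}$, and restore the Wishart noise. In the second step, the set $O$ of Lemma A.1 does not depend on $(i,t)$. Lemmas A.1 and A.2, with the inequalities of Pinsker and Jensen, give
$$\mathbb E[\mathbf 1_{\mathcal G}\mathrm{TV}]\le0.02+Kh+K\sqrt{nmh^2/p^3}.$$
For small enough $c$ we have $Kh\le0.06$. Then (3) forces $m\ge cp^3/(nh^2)$, as claimed. ∎

### A.2 Analysis of SE-LVM

We fix $E$ satisfying (F1), so the only randomness left is the algorithm's.

**Lemma A.3 (The weights dominate the residual).** *Suppose a round starts with $\|B-\widehat B\|_2\le\delta$. For $K_1$ large enough, with probability at least $1-n^{-2}$, all $i,j$ satisfy*
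$$\|Me_i\|^2\le K\delta^2w_i,\qquad\lambda|M_{ij}|\le K\delta\max(w_i,w_j).$$

*Proof.* Put $R=B-\widehat B$, so that $M=R+E$, and let $y_i=\|PRe_i\|$. The matrix
$$R'=(I-P)R(I-P)=(I-P)B(I-P)$$
is psd with norm at most $\delta$. From $R-R'=PR+RP-PRP$ we obtain
$$|R_{ij}-R'_{ij}|\le\sqrt{\ell_i}\,y_j+\sqrt{\ell_j}\,y_i+\delta\sqrt{\ell_i\ell_j}.\tag{4}$$
Also, $Re_i=PRe_i+(I-P)RPe_i+R'e_i$ and $\|R'e_i\|^2\le\delta R'_{ii}$. Using (4) with $j=i$,
$$\|Re_i\|^2\le3(y_i^2+\delta^2\ell_i+\delta R'_{ii})\le6y_i^2+9\delta^2\ell_i+3\delta|R_{ii}|.$$
Let $x=Me_i$, which we may assume is nonzero. Since $\|Ee_i\|^2\le\nu^2p$ and $|R_{ii}|\le|M_{ii}|+\nu\lambda$, it follows that
$$\|x\|^2\le24\|Px\|^2+26\delta^2w_i.\tag{5}$$

Let $x'$ retain the coordinates of $x$ with $x_j^2\le400\ell_j\|x\|^2$. Summing over the other coordinates gives $\|P(x-x')\|\le\sum|x_j|\sqrt{\ell_j}\le\|x\|/20$. There are two cases.

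- If $\|x'\|\le\|x\|/20$, then $\|Px\|\le\|x\|/10$. Now (5) gives the first claim.
- Otherwise, consider the contribution of $x'$ to $T_i$. It has mean $\|x'\|^2$, and each of its terms with $\pi_j<1$ is at most $400^2\|x'\|^2/(K_1\lambda^2)$. By Bernstein's inequality, $T_i\ge\|x'\|^2/2\ge\|x\|^2/800$ with probability at least $1-n^{-3}$.

A union bound over $i$ proves the first claim. It also gives $y_i^2\le K\delta^2w_i$.

For the second claim, let $\ell,y,w$ denote maxima over the two indices $i,j$. Combining $|R'_{ij}|\le\max(R'_{ii},R'_{jj})$ with (4),
$$|M_{ij}|\le\max(|R_{ii}|,|R_{jj}|)+4\sqrt\ell\,y+2\delta\ell+\nu\lambda.$$
Since $\ell\le w/\lambda^2$ and $y\le K\delta\sqrt w$, each term is at most $K\delta w/\lambda$. ∎

**Proof of Theorem 4.2.** *Accuracy.* We show that each round preserves $\|B-\widehat B\|_2\le\delta$, which holds initially. By the hypothesis on $\varepsilon$, every round has $\|E\|_2\le\nu\sqrt p\le\delta/40$, and there are $O(\log n)$ rounds.

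By Lemma A.3, $\widehat M-M$ has row variances at most $K\delta^2/K_2$ and entries at most $K\delta/(K_2\lambda)$. For large $K_2$, (F3) gives $\|\widehat M-M\|_2\le\delta/40$ with probability at least $1-n^{-2}$. Then $\|N-B\|_2\le\delta/20$, so $\sigma_{r+1}(N)\le\delta/20$.

With probability at least $1-n^{-2}$, some run of BK-SVD succeeds. In that case $\|N-\Pi N\Pi\|_2\le\delta/5$, and so $\|\Pi N\Pi-B\|_2\le\delta/4$. By Weyl's inequality, $\mathcal P_r^+$ moves this matrix by at most $\delta/4$. The new error is therefore at most $\delta/2$. At termination, (1) gives error at most $\varepsilon$.

*Queries.* Consider a round that starts with the invariant. The matrix $R$ has rank at most $2r$, so
$$\mathbb E\sum_iT_i\le\|M\|_F^2\le4r\delta^2+2\nu^2p^2,\qquad\sum_i|M_{ii}|\le2r\delta+p\nu\lambda,\qquad\sum_i\ell_i\le r.$$
Using $p\nu\lambda^2/\delta\le\nu^2p^2/\delta^2+\lambda^4$, we get $\mathbb E\sum_iw_i\le K(\nu^2p^2/\delta^2+r\lambda^4)$. The expected number of queries in the round is thus at most $K(p^3/(n\delta^2)+pr\log^2n)$. The first term sums geometrically over the rounds. By Markov's inequality, these rounds exceed the budget $m$ with probability at most $0.01$. The total failure probability is below $0.1$.

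*Time.* Store $\widehat B$ in factored form, so that an entry of $M$ costs $O(r)$. In step 2, the probabilities are constant along columns. After sorting the $w_i$, those of step 3 are constant along the rows of a triangle. Both samples can therefore be drawn by geometric skips, in time $\widetilde O(p)$ plus their size. A product with $N$ costs $O(m)$, so step 4 costs $\widetilde O(mr)$. Finally, if $\widehat B=UU^T$, then $\widehat L=SU(I-U^TSU)^{-1}U^TS$. ∎

### A.3 Analysis of NS-LVM

Constants may now depend on $r$. If $k>p/2$ or $p$ is bounded, Theorem 4.3 allows us to read all of $C$. The best rank-$r$ approximation of $Y$ is then within $2\|E\|_2$ of $B$, which suffices. So assume that $k\le p/2$ and $p$ is large.

**Lemma A.4 (A few columns predict the rest).** *For suitable $K_3,K_4$, with probability at least $0.99$, steps 1 and 2 use at most $Kpk$ queries and produce $\|\widehat C-C\|_{\max}\le K_4a$.*

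*Proof.* Use the notation of (F2). The matrix $D=\Gamma-\Gamma_0$ has rank at most $r$ and norm at most 2. The matrix $F-F_0$ also has rank at most $r$, because
$$\Theta_{J'J'}(F-F_0)=-L^*_{J'J}-L^*_{J'J'}F_0.$$
By (F2),
$$Z=\sqrt n(F-F_0)C_{JJ}^{1/2}+\Gamma^{1/2}G.$$
Let $\Pi$ project onto the row space of the first term. It has rank at most $r$ and is independent of $G$. Put $A=Z\Pi Z^T/k$, which is psd of rank at most $r$ but may be arbitrarily large.

The remainder $Z(I-\Pi)Z^T$ is Wishart with scale $\Gamma$ and between $k-r$ and $k$ degrees of freedom. Apply the entrywise bound of (F1) to this remainder and to $W$. With probability at least $0.99$, at the end of step 1,
$$\|H-(A+D)\|_{\max}\le Ka,\qquad\|(C-\widehat C)_{J'J'}-(1-k/n)D\|_{\max}\le Ka.\tag{6}$$

*Few rows are irregular.* Since $\|D\|_F^2\le4r$, at most $4r/a^2\le Kk$ indices have $|D_{ii}|>a$. By (6), all the others pass the diagonal test.

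Among the columns of $A+D$, choose a basis of their span with maximum volume. It has at most $2r$ members. By Cramer's rule, every column is a combination of them with coefficients in $[-1,1]$. Remove this basis and repeat on the remaining columns, $k$ times in all.

A column $i$ that is never removed has $k$ such representations, with disjoint supports. Their average $x$ satisfies
$$\|x\|_1\le2r,\qquad\|x\|_\infty\le1/k,\qquad(A+D)(e_i-x)=0.$$
By (6), $x$ is feasible in step 2 when $K_3$ is large. So at most $Kk$ rows are irregular.

*Regular rows hide nothing.* Let $i,j$ be regular, with feasible points $x,x'$, and put $z=(e_i-x)\pm(e_j-x')$. Then $\|z\|_1\le K$ and $\|Hz\|_\infty\le Ka$. Since $A\succeq0$, (6) gives
$$z^TDz\le z^T(A+D)z\le Ka.$$
Both $x$ and $x'$ have Euclidean norm at most $\sqrt{2r/k}\le Ka$, and $\|D\|_2\le2$. Hence $D_{ii}+D_{jj}\pm2D_{ij}\le Ka$ for both signs. The diagonal test and (6) give $|D_{ii}|,|D_{jj}|\le Ka$. So $|D_{ij}|\le Ka$, and (6) yields $|C_{ij}-\widehat C_{ij}|\le K_4a$. Every other entry has been read. ∎

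**Proof of Theorem 4.3.** Condition on (F1) and the event of Lemma A.4. Then $\|E\|_2\le\delta$ and $\|Y\|_F^2\le\Phi$. Also $|Y_{ij}|\le u_{ij}\le|Y_{ij}|+2K_4a$, and
$$\delta^2\le p^2a^2\le\Psi\le K(\Phi+p^2a^2).$$

Each draw in step 3 yields column $i$ with probability exactly $\|Ye_i\|^2/\Psi$, so $\mathbb E\widehat G=Y^2$. Add $\delta^2I/N$ to the contribution of each draw, and conjugate by $(Y^2+\delta^2I)^{-1/2}$. The resulting summands have norm at most $2\Psi/(N\delta^2)$. By (F5), with probability at least $0.99$,
$$\tfrac12(Y^2+\delta^2I)\preceq\widehat G+\delta^2I\preceq\tfrac32(Y^2+\delta^2I).$$
Let $P=\sum_bq_bq_b^T$. Since $\sigma_{r+1}(Y)\le\delta$,
$$\|Y(I-P)\|_2^2\le2\big(\lambda_{r+1}(\widehat G)+\delta^2\big)\le3\big(\sigma_{r+1}(Y)^2+\delta^2\big)\le6\delta^2.$$

Each copy in step 4 has mean $Yq_b$ and second moment at most $\Phi$. By Markov's inequality, $\|\sum_b\widehat y_bq_b^T-YP\|_F\le\delta$ with probability at least $0.99$. This sum is then within $5\delta$ of $B$ in spectral norm, and so $\|\widehat B-B\|_2\le10\delta$. Now (1) gives error at most $\varepsilon$.

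The expected number of accepted draws is at most $N\Phi/\Psi\le K\Phi\log p/\varepsilon^2$. With probability at least $0.99$, the total number of queries is therefore at most
$$K\Big(pk+\frac{p^2\log^2p}{k\varepsilon^2}+\frac{p\,\Phi\log p}{\varepsilon^2}\Big).$$
Substitute $k$ and $\Phi$. Since $k\le p/2$ implies $p/\varepsilon^2\le p^{3/2}/\varepsilon$, this is the stated bound. ∎

### A.4 The indefinite lower bound

**Lemma A.5 (Matching moments fool adaptive queries).** *Let $d\le p$, $q=\log p\ge2$, $\Lambda=2e\sqrt{kq}$ and $\beta\le1/(2\Lambda)$. An algorithm adaptively reads $k$ coordinates of $\mu+\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $\mu\in[-\beta,\beta]^d$.*

1. *A transcript event with probability $\pi$ under $\mu=0$ has probability at most $2\pi^{1-1/q}$ under any fixed $\mu$.*
2. *Suppose the mixed moments of order $\ell$ of two laws for $\mu$ differ by at most $b_\ell$, for $1\le\ell<\ell_0$. Then the two transcript laws are within total variation $\sum_{1\le\ell<\ell_0}\Lambda^\ell b_\ell+2^{2-\ell_0}$.*

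*Proof.* Fix the seed. Realize the $t$-th answer as the increment over $(t-1,t]$ of a Brownian motion $W$ with drift $\mu_{j(u)}$, where $j(u)$ is the coordinate being read at time $u$. Below, $L^q$ norms are taken under zero drift. By Girsanov's theorem, the likelihood ratio satisfies
$$d\mathcal E_\mu=\mu_{j(u)}\mathcal E_\mu\,dW,\qquad\|\mathcal E_\mu(u)\|_q\le e^{q\beta^2k/2}\le2\quad(u\le k).$$
Hölder's inequality gives part 1.

For a monomial $f$, let $M_f(u)$ be the difference between the averages of $f(\mu)\mathcal E_\mu(u)$ under the two laws for $\mu$. Let $N_\ell$ be the supremum of $\|M_f(u)\|_q$ over $u\le k$ and monomials of degree $\ell$. Then $dM_f=H\,dW$, where $H(u)=M_{f\mu_{j(u)}}(u)$. At each time, $H$ is one of $d$ processes of degree $\ell+1$, so
$$\|H(u)\|_q\le d^{1/q}N_{\ell+1}\le eN_{\ell+1}.$$
The Burkholder–Davis–Gundy inequality, in the form of [CK91], states that $\|\int H\,dW\|_q\le2\sqrt q\,\|(\int H^2du)^{1/2}\|_q$. With Minkowski's inequality it gives
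$$N_\ell\le b_\ell+\Lambda N_{\ell+1},\qquad b_0=0.$$
Iterate this and use $N_{\ell_0}\le4\beta^{\ell_0}$. The total variation is at most $N_0$. ∎

**Proof of Theorem 4.4.** Put $d=p-1$, $\gamma=2\varepsilon$, and
$$k=\Big\lfloor\frac{\min\{p,\sqrt p/\varepsilon\}}{\log^3p}\Big\rfloor,\qquad s=\lceil K\gamma^2k\log^2p\rceil,\qquad\alpha=\frac\gamma{\sqrt s}.$$
Since $k\le p/\log^3p$ and $\gamma k\le2\sqrt p/\log^3p$, the three quantities
$$s^2/p,\qquad sk/p,\qquad\gamma^2k\log^{5/2}p/\sqrt p\tag{7}$$
tend to zero as $p\to\infty$, uniformly in $\varepsilon$.

*Step 1: a test on one row.* Suppose an algorithm succeeds with at most $pk/100$ queries. Under the null hypothesis $\Sigma=I$, there is a row that receives more than $k$ queries with probability at most $0.02$. Relabel it as row $p$. Define a test that rejects if the algorithm attempts a $(k+1)$-st query in this row, or returns $\|\widehat L\|_F>\varepsilon$. Under the null, it rejects with probability at most $0.12$.

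For the alternative, draw independent uniform indices $j_1,\dots,j_s\le d$ and signs $\sigma_1,\dots,\sigma_s$. Set
$$v=\alpha\sum_{l=1}^s\sigma_le_{j_l},\qquad\Sigma=\begin{pmatrix}I_d&v\\v^T&1\end{pmatrix}.$$
The indices are distinct except with probability $s^2/d=o(1)$. When they are distinct, $\|v\|=\gamma$, and $L^*=\Sigma^{-1}-I$ has nonzero eigenvalues $\gamma/(1-\gamma)$ and $-\gamma/(1+\gamma)$. So $L^*\in\mathcal L_\pm$ and $\|L^*\|_F>2\varepsilon$, and the test rejects with probability at least $0.9$.

We show that this gap is impossible, even if the test is given $C_{pp}$ and the whole leading $d\times d$ block $C'$. The block $C'$ has the same law under both hypotheses and is independent of $v$. By (F2), the vector $x=\sqrt n\,(C_{jp})_{j\le d}$ has conditional law
$$\mathcal N(0,C')\ \text{ under the null},\qquad\mathcal N\big(\sqrt n\,C'v,\,(1-\gamma^2)C'\big)\ \text{ under the alternative}.\tag{8}$$

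*Step 2: removing $C_{pp}$.* Fix $v$ with distinct indices. By (F2), $nC_{pp}=\zeta+(1-\gamma^2)\chi$, where $\zeta$ is a function of $(C',x)$ and $\chi\sim\chi^2_{n-d}$ is independent of $(C',x)$. Since $nC_{pp}\sim\chi_n^2$,
$$\operatorname{Var}\zeta=2n-2(1-\gamma^2)^2(n-d)\le2p+4\gamma^2n.$$
The density of $\chi$ is unimodal and at most $K/\sqrt n$. A shift by $t$ thus changes its law by at most $K|t|/\sqrt n$ in total variation. So replacing $\zeta$ by an independent copy costs at most $K\sqrt{p/n+\gamma^2}\le0.01$.

The same holds under the null, with $\gamma=0$. After the replacement, $nC_{pp}$ is an independent $\chi_n^2$ variable under both hypotheses, and we absorb it into the seed. From now on we use (8) for repeated indices too, at cost $o(1)$.

*Step 3: a good event for $C'$.* Let $A$ be $\sqrt n\,C'$ with its diagonal set to zero, and let $a_j$ be its $j$-th column. Put $\tau=4\sqrt{\log p}$ and $\ell_0=\lceil2\log_2p\rceil$. Write $\bar z$ for the vector $z$ with each coordinate clipped to $[-\tau,\tau]$. We claim that with probability $0.99-o(1)$:

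- $\frac34I\preceq C'\preceq2I$ and $\|A\|_{\max}\le\tau$;
- every monomial $f$ of degree $1\le\ell\le\ell_0$ satisfies
$$\Big|\frac1d\sum_jf(\bar a_j)-\mathbb E_{g\sim\mathcal N(0,C')}f(\bar g)\Big|\le K\tau^\ell\sqrt{\frac{\ell\log p}p}.\tag{9}$$

The spectral bound is (F1). For a set $T$ of indices, condition on the samples of the variables in $T$. The restrictions $(a_j)_T$, for $j\notin T$, are then independent with law $\mathcal N(0,C'_{TT})$. Taking $|T|=1$ gives the entry bound.

Now let $T$ be the set of variables in $f$. The expectation in (9) depends only on $C'_{TT}$, and the indices $j\in T$ contribute at most $2\ell\tau^\ell/d$ to the difference. By Hoeffding's inequality, (9) fails with probability at most $2p^{-4\ell}$. A union bound over monomials proves the claim. Fix such a $C'$.

*Step 4: the test misses the star.* Let $\eta\sim\mathcal N(0,(1-\gamma^2)C')$, and define
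$$\widetilde x=\alpha\sum_{l=1}^s\sigma_la_{j_l}+\eta.$$
Under the alternative we may take $x=\sqrt n\,C'v+\eta$. This differs from $\widetilde x$ only at $j_1,\dots,j_s$. The runs on $x$ and $\widetilde x$ therefore agree unless the run on $\widetilde x$ reads one of these coordinates.

Since $(1-\gamma^2)C'\succeq I/2$, we can write $\eta=\xi/\sqrt2+\eta'$, with $\xi$ standard Gaussian and independent of $\eta'$. Condition on $\eta'$ and on all summands but the $l$-th. After subtracting these and scaling by $\sqrt2$, we are in the setting of Lemma A.5 with $\beta=\sqrt2\,\alpha\tau$. The choice of $s$ ensures $\Lambda\beta\le1/2$.

With the $l$-th summand deleted, the run is independent of $j_l$ and reads it with probability at most $k/d$. Apply part 1 of the lemma for each value of $(j_l,\sigma_l)$, and average using Jensen's inequality. The run on $\widetilde x$ reads $j_l$ with probability at most
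$$2(k/d)^{1-1/q}\le2ek/d.$$
Replacing $x$ by $\widetilde x$ thus costs at most $2esk/d=o(1)$.

*Step 5: the noise does not reveal the star.* Under the null, $x$ has the law of $\alpha\sum_{l=1}^sg_l+\eta$, with independent $g_l\sim\mathcal N(0,C')$. Replacing every $g_l$ by $\bar g_l$ costs at most $2sd\,e^{-\tau^2/4}=o(1)$.

Now exchange $\bar g_l$ for $\sigma_la_{j_l}$, one $l$ at a time, conditioning as in Step 4. Both vectors are symmetric, so their odd moments vanish. By (9), part 2 of Lemma A.5 applies with $b_1=0$ and $b_\ell=K\beta^\ell\sqrt{\ell\log p/p}$. The $s$ exchanges cost at most
$$s\Big(K\sqrt{\frac{\log p}p}\sum_{\ell\ge2}\sqrt\ell\,(\Lambda\beta)^\ell+\frac4{p^2}\Big)\le\frac{K\gamma^2k\log^{5/2}p}{\sqrt p}+\frac{4s}{p^2},$$
which is $o(1)$ by (7).

Altogether, the two rejection probabilities differ by at most $0.03+o(1)$. Step 1 showed that they differ by at least $0.78-o(1)$. For large $p$ this is a contradiction, so $Q_\pm(\varepsilon)>pk/100$. ∎
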